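\documentclass[12pt,journal,onecolumn]{IEEEtran}

\usepackage{amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:\,}}{\mbox{\,$\blacksquare$}\medskip\par}
\newcommand{\E}{\mathbb{E}}

\title{A Direct Proof of the Capacity Formula for the Noiseless Binary Energy Harvesting Channel with a Unit-Sized Battery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study a noiseless binary channel whose transmitter runs on a unit-sized battery, charged by i.i.d.~Bernoulli arrivals of positive rate and observed causally by the transmitter alone. Tutuncuoglu, Ozel, Yener and Ulukus expressed its capacity as the largest ratio of the information in a gap between two 1s to the mean length of that gap. Their proof passes to an equivalent timing channel and invokes Shannon's theorem on channels with causal state information. We give a direct proof that needs neither the equivalence lemma nor a prior coding theorem. One inequality, summed up to a stopping time, is the converse for both channels, and one random code serves both. We also derive their state leakage upper bound from the chain rule and a chord of the binary entropy function, in place of a majorization argument. The optimality of modulo encoding as the arrival rate tends to zero, and the capacity formula for the noiseless ternary channel, follow in a few lines each.
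\end{abstract}

\section{Introduction} \label{sect_intro}

We study a transmitter that spends one unit of energy on each 1 that it sends over a noiseless binary link. Energy arrives at random, and the battery holds a single unit. The receiver does not see the battery, so it cannot tell a chosen 0 from a forced one. This is the binary energy harvesting channel (BEHC). Its state has memory and depends on past inputs, but every transmitted 1 empties the battery at a time known to both ends.

References \cite{toyu2013,toyu2014,mao,shaviv,ssp} treat energy harvesting channels with finite batteries. References \cite{mao,shaviv} give multi-letter capacity expressions and bounds for general models. Reference \cite{toyu2013} introduces the BEHC and obtains a single-letter formula for its capacity. This formula is the main theorem of \cite{toyu2014}, which also derives the state leakage upper bound and shows that modulo encoding is optimal in the limit of rare arrivals. More recently, \cite{ssp} computes the capacity to any precision by convex programs, using the theory of finite-state channels with feedback to reach a different characterization.

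The proof of the formula in \cite{toyu2013,toyu2014} has three stages. First, an equivalence lemma identifies the capacity of the BEHC with that of a timing channel in the sense of \cite{av}. This stage has to reconcile two kinds of codes: a block code has a fixed duration and a random number of 1s, while a timing code has a fixed number of 1s and a random duration. It is argued informally there. Second, a chain rule computation gives the converse for timing codes, with the reduction to deterministic input maps quoted from \cite{egk}. Third, achievability is taken from Shannon's theorem on causal state information \cite{shannon1958}, applied to infinite alphabets.

In this paper, we remove the first stage and both quoted results. We bound the information in the next gap separately for each history of the receiver, instead of averaging over histories. These bounds can be added up to any bounded stopping time, so fixed-duration codes and codes with a fixed number of 1s are handled together. Achievability needs only Markov's inequality and the law of large numbers. For the timing converse taken alone, the argument of \cite{toyu2014} is already short, and ours is a conditional form of it; the saving is that no transfer to the BEHC remains to be made. We then replace the majorization proof of the leakage bound by a three-step calculation, and recover the other two theorems of \cite{toyu2014}.

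All four theorems below, the timing representation and the modulo code are due to \cite{toyu2013,toyu2014}. The tools are also classical. Accumulating information up to a stopping time goes back to Burnashev \cite{burnashev}, and appears with costs in \cite{ng}. Summing over the histories in a tree is the method of Rueppel and Massey \cite{rm}. Codewords made of strategies and threshold decoding are Shannon's \cite{shannon1958,shannon1957}.

\section{Channel Model} \label{sect_model}

The energy arrivals $E_i$ are i.i.d.~Bernoulli($q$), with $0<q\le 1$. In slot $i$, the battery holds $S_i\in\{0,1\}$ units, the encoder sends a bit $X_i\le S_i$, and the decoder receives $Y_i=X_i$. The battery is then updated as
\begin{equation}
S_{i+1}=\min\{S_i-X_i+E_i,\,1\}.
\end{equation}
The message $W$ is uniform on $\{1,\dots,M\}$ and independent of the arrivals. In a \emph{block code of length $n$}, the input $X_i$ is a function of $(W,S^i)$, and the decoder estimates $W$ from $Y^n$. The rate is $(\log M)/n$, with logarithms to base 2. The capacity $C_{BEHC}$ is the supremum of the rates that can be approached as $n\to\infty$ with vanishing average error probability.

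We take $S_1=E_0$, as if a 1 had been sent in slot 0. This choice does not affect the capacity. An empty battery reaches this condition after one forced 0, and a full battery after one transmitted 1. In the other direction, $\lceil\sqrt n\,\rceil$ idle slots fill the battery with probability tending to one.

\section{Timing Representation and Capacity} \label{sect_timing}

Consider an encoder that never stops sending 1s, and let $T_k$ be the time from the $(k-1)$st 1 to the $k$th. The battery is empty in the first $Z_k\ge0$ slots of this gap and full in the remaining $V_k\ge1$ slots. The position of a 1 depends only on $W$ and earlier arrivals, so the arrivals from that slot on are fresh. Hence the $Z_k$ are i.i.d.~and independent of $W$, with $\Pr[Z_k\ge t]=(1-q)^t$ for $t=0,1,\dots$. Since $(W,Z^k)$ determines everything the encoder sees up to its $k$th 1, we have
\begin{equation} \label{eqn_timing}
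T_k=V_k+Z_k,\qquad V_k=f_k(W,Z^k)
\end{equation}
for some positive integer valued functions $f_k$. Any such functions can be used on the BEHC, because the encoder learns $Z_k$ when it finds the battery full.

A \emph{timing code of length $n$} uses (\ref{eqn_timing}) a fixed number $m$ of times, has mean duration $\E[T_1+\dots+T_m|W=w]\le n$ for every message $w$, and is decoded from $T^m$. Its rate is again $(\log M)/n$, and $C_T$ is the corresponding capacity.

For a single gap, let $Z$ be distributed as $Z_1$. We call a pair $(U,v)$ \emph{admissible} if $U$ is a random variable on any alphabet, independent of $Z$, the measurable map $v$ takes positive integer values, and $T=v(U,Z)+Z$ has finite mean. We define
\begin{equation} \label{eqn_cstar}
C^*=\sup_{(U,v)\text{ admissible}}\ \frac{I(U;T)}{\E[T]}.
\end{equation}
The geometric distribution maximizes entropy for a given mean, so
\begin{equation} \label{eqn_maxent}
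I(U;T)\le H(T)\le \E[T]\,H_2\big(1/\E[T]\big),
\end{equation}
where $H_2$ is the binary entropy function. In particular, $H(T)$ and $H(T|U)$ are finite, and $C^*\le1$.

\subsection{Information up to a Stopping Time}

\begin{lemma} \label{lem_stop}
Let $T_1,T_2,\dots$ satisfy (\ref{eqn_timing}). Let $K$ be a bounded positive integer random variable such that, for each $k$, the event $\{K\ge k\}$ is determined by $T^{k-1}$. If $D=T_1+\dots+T_K$ has finite mean, then
\begin{equation}
I(W;T^K)\le C^*\,\E[D].
\end{equation}
\end{lemma}

\begin{Proof}
Let $h$ be an event $\{T^{k-1}=t^{k-1}\}$ of positive probability on which $K\ge k$. This event is determined by $U=(W,Z^{k-1})$. Therefore, given $h$, the variable $Z_k$ keeps its distribution and is still independent of $U$. Since $T_k=f_k(U,Z_k)+Z_k\le D$ on $h$, the pair $(U,f_k)$ is admissible under this conditioning, and
\begin{equation} \label{eqn_local}
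I(W;T_k|h)\le I(U;T_k|h)\le C^*\,\E[T_k|h].
\end{equation}
Summing over all such $k$ and $h$ gives
\begin{equation}
I(W;T^K)=\sum_{k,h}\Pr[h]\,I(W;T_k|h)\le C^*\sum_{k,h}\Pr[h]\,\E[T_k|h]=C^*\,\E[D],
\end{equation}
where the first equality is the chain rule for $T^K$ padded with zeros to a fixed length.
\end{Proof}

\subsection{Capacity of the BEHC and the Timing Channel}

The following statement combines Lemma~1 and Theorem~1 of \cite{toyu2014}.

\begin{theorem} \label{thm_capacity}
For the noiseless BEHC with a unit-sized battery and $0<q\le1$,
\begin{equation}
C_{BEHC}=C_T=C^*.
\end{equation}
\end{theorem}

\begin{Proof}
For the converse, consider a code of length $n$ with error probability $\epsilon$. For a timing code, take $K=m$, so that $\E[D]\le n$. For a block code, let the encoder continue after slot $n$ by sending a 1 whenever it can, and stop at the first of these extra 1s. Then $K\le n+1$, and $T^K$ determines $Y^n$. The stop comes at most one slot after the first arrival in slots $n,n+1,\dots$, so $\E[D]\le n+1/q$. In both cases, Fano's inequality and Lemma~\ref{lem_stop} give
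\begin{equation} \label{eqn_converse}
(1-\epsilon)\log M\le 1+I(W;T^K)\le 1+C^*(n+1/q).
\end{equation}
Thus neither capacity exceeds $C^*$.

For achievability, fix an admissible pair and a rate $0<R<I(U;T)/\E[T]$. Choose $\tau$ with $\E[T]<\tau<I(U;T)/R$, and set $m=\lfloor n/\tau\rfloor$ and $M=\lceil2^{nR}\rceil$. Draw independent copies $U_k(w)$ of $U$ for $k\le m$ and $w\le M$. The encoder uses $V_k=v(U_k(W),Z_k)$, and is silent after its $m$th 1. The decoder looks for a unique $w$ with
\begin{equation}
\Lambda(w)=\prod_{k=1}^m\frac{p(T_k|U_k(w))}{p(T_k)}\ \ge\ nM,
\end{equation}
where $p(t|u)$ and $p(t)$ are the distributions of $T$ for the chosen pair. An unsent codeword is independent of $T^m$, so its $\Lambda$ has mean 1. By Markov's inequality and the union bound, the probability that some unsent codeword passes the test is at most $1/n$. For the sent codeword, the pairs $(U_k(W),T_k)$ are i.i.d.~copies of $(U,T)$. The law of large numbers gives, in probability,
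\begin{equation} \label{eqn_lln}
\frac{\log\Lambda(W)}{n}\to\frac{I(U;T)}{\tau},\qquad
\frac1n\sum_{k=1}^mT_k\to\frac{\E[T]}{\tau},\qquad
\frac1n\sum_{k=1}^m\E[T|U=U_k(W)]\to\frac{\E[T]}{\tau},
\end{equation}
where the summands of $\log\Lambda(W)$ are integrable because $H(T)$ and $H(T|U)$ are finite. The first limit exceeds $R$, and the other two are below 1. Hence, with probability $1-o(1)$, the decoder is correct, the transmission ends by slot $n$, and the sent codeword has mean duration at most $n$.

Fix a codebook for which this holds with probability $1-o(1)$. Cut off at slot $n$, it is a block code. With the $o(M)$ codewords of mean duration above $n$ deleted, it is a timing code. Both codes have vanishing error probability and rate tending to $R$.
\end{Proof}

We remark that the result does not depend on several modeling conventions. The converse uses the duration constraint only on average over messages. It also uses only discrete $U$, so restricting (\ref{eqn_cstar}) to discrete alphabets leaves $C^*$ unchanged. Private randomness at the encoder is covered by adding it to $U$ in Lemma~\ref{lem_stop}. This includes an encoder that sees the arrivals lost to a full battery, since these can be drawn from a separate independent sequence.

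Reference \cite{toyu2014} writes a maximum in (\ref{eqn_cstar}), and its proof works with the supremum. For completeness, the Appendix shows that the supremum is attained. No other proof in this paper uses that fact.

\section{State Leakage Upper Bound} \label{sect_leakage}

Since $I(U;T)=H(T)-H(T|U)$, a lower bound on $H(T|U)$ gives an upper bound on the capacity. Reference \cite{toyu2014} obtains one by showing that each posterior distribution of $Z$ majorizes a truncated geometric distribution. We bypass the posterior and use only the fact that $T>Z$. Let
\begin{equation}
\Delta_t=\frac{H_2((1-q)^t)}{1-(1-q)^t},\qquad t=1,2,\dots,
\end{equation}
and let $\mathcal P$ be the set of distributions on $\{1,2,\dots\}$ with finite mean that satisfy $\Pr[T>t]\ge(1-q)^t$ for all $t\ge1$.

\begin{lemma} \label{lem_chord}
If $T$ has a distribution $p\in\mathcal P$, then $H(T)\ge\sum_t\Delta_t\,p(t)$.
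\end{lemma}

\begin{Proof}
For each $t$ with $\Pr[T\ge t]>0$, let $a_t=\Pr[T=t|T\ge t]$. Then
\begin{equation}
1-a_t=\Pr[T>t|T\ge t]\ge\Pr[T>t]\ge(1-q)^t.
\end{equation}
On the interval $[0,1-(1-q)^t]$, the concave function $H_2$ lies above its chord, which has slope $\Delta_t$. Thus $H_2(a_t)\ge\Delta_ta_t$, and
\begin{equation}
H(T)=\sum_t\Pr[T\ge t]\,H_2(a_t)\ge\sum_t\Pr[T\ge t]\,\Delta_ta_t=\sum_t\Delta_t\,p(t),
\end{equation}
where the first equality is the chain rule, obtained by taking logarithms in $p(t)=a_t\prod_{s<t}(1-a_s)$ and averaging.
\end{Proof}

This yields Theorem~2 of \cite{toyu2014}.

\begin{theorem} \label{thm_leakage}
In the setting of Theorem~\ref{thm_capacity},
\begin{equation}
C_{BEHC}\le\sup_{p\in\mathcal P}\ \frac{H(T)-\sum_t\Delta_t\,p(t)}{\E[T]}.
\end{equation}
\end{theorem}

\begin{Proof}
For an admissible pair, $\Pr[T>t|U=u]\ge\Pr[Z\ge t]=(1-q)^t$. Hence $p(\cdot|u)\in\mathcal P$ for almost every $u$, and also $p\in\mathcal P$. Applying Lemma~\ref{lem_chord} to $p(\cdot|u)$ and averaging over $u$ gives $H(T|U)\ge\sum_t\Delta_t\,p(t)$. The claim follows from Theorem~\ref{thm_capacity}.
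\end{Proof}

\section{Asymptotic Optimality of Modulo Encoding} \label{sect_modulo}

In the modulo code of \cite{toyu2013,toyu2014} with uniform inputs, $U$ is uniform on $\{0,\dots,N-1\}$ and $v(U,Z)=((U-Z)\bmod N)+1$. Then $U=(T-1)\bmod N$, and $v(U,Z)$ is uniform on $\{1,\dots,N\}$. The resulting rate is
\begin{equation}
R_N=\frac{\log N}{1/q+(N-1)/2}.
\end{equation}
The next statement gives Theorem~3 of \cite{toyu2014}.

\begin{theorem} \label{thm_modulo}
In the setting of Theorem~\ref{thm_capacity}, $\max_NR_N/C_{BEHC}\to1$ as $q\to0$.
\end{theorem}

\begin{Proof}
Let $q\le1/2$ and $\ell=\log(1/q)$. Every admissible pair has $\E[T]\ge1/q$, so (\ref{eqn_maxent}) gives $R_N\le C^*\le H_2(q)=(1+o(1))\,q\ell$. For $N=\lceil1/(q\ell)\rceil$, we have
\begin{equation}
R_N\ge\frac{q(\ell-\log\ell)}{1+1/(2\ell)}=(1-o(1))\,q\ell,
\end{equation}
which matches the upper bound.
\end{Proof}

\section{Extension to the Ternary Channel} \label{sect_ternary}

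Now let the inputs be $\{-1,0,1\}$, with each nonzero input costing one unit of energy. We recover Theorem~4 of \cite{toyu2014}.

\begin{theorem} \label{thm_ternary}
For $0<q\le1$, the noiseless ternary channel with a unit-sized battery has capacity
\begin{equation} \label{eqn_ternary}
C_{TEHC}=\sup_{(U,v)\text{ admissible}}\ \frac{I(U;T)+1}{\E[T]}.
\end{equation}
\end{theorem}

\begin{Proof}
Each gap now ends with a sign $Q_k$, which is a function of $(W,Z^k)$. We repeat Section~\ref{sect_timing} with the outputs $(T_k,Q_k)$. Since $I(U;T_k,Q_k|h)\le I(U;T_k|h)+1$, inequality (\ref{eqn_local}), and with it the converse, holds with the right side of (\ref{eqn_ternary}) in place of $C^*$. For achievability, we adjoin to $U$ an independent uniform sign $Q$, which is sent at the end of the gap. The information per gap in (\ref{eqn_lln}) becomes $I(U,Q;T,Q)=I(U;T)+1$.
\end{Proof}

\section{Conclusion} \label{sect_conclusion}

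We have proved the capacity formula for the noiseless BEHC with a unit-sized battery by applying the definition of $C^*$ after each history of the receiver. The equality of the block and timing capacities is then a consequence of the proof rather than a step in it. We have also obtained the leakage bound from a bound on the probability that a gap ends in a given slot. Both arguments rely on the receiver seeing when the battery is emptied, and they do not cover larger batteries or noisy channels.

\appendix[Attainment of the Supremum]

We show that (\ref{eqn_cstar}) is attained by a random Shannon strategy, that is, a random map $z\mapsto U(z)$ from the support of $Z$ to $\{1,2,\dots\}$, with $v(U,z)=U(z)$. We do not claim that its distribution is discrete. Any admissible pair can be put in this form, without changing $I(U;T)$ or $\E[T]$, by replacing $U$ with the map $v(U,\cdot)$.

Take random strategies $U^{(j)}$ whose ratios tend to $C^*$. Since $C^*\ge R_2>0$, (\ref{eqn_maxent}) shows that their mean gaps are bounded by some $B$. Then $\E[U^{(j)}(z)]\le B/\Pr[Z=z]$ for each $z$, so the distributions of the $U^{(j)}$ are tight in the product topology. By the theorems of Prokhorov and Skorokhod \cite{billingsley}, a tight sequence of distributions on a Polish space has a subsequence that can be realized by almost surely convergent random variables. We may therefore assume that $U^{(j)}\to U$ almost surely.

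The probability $p(t|u)$ depends only on the values $u(z)$ with $z<t$. Thus $p(t|U^{(j)})\to p(t|U)$ almost surely, and the output probabilities converge to $p(t)$. Fatou's lemma gives $\E[T]\le B$, so the limit is admissible. For any admissible pair,
\begin{equation} \label{eqn_deficit}
C^*\E[T]-I(U;T)=\sum_tp(t)\big(C^*t+\log p(t)\big)+\E\Big[\sum_tp(t|U)\log\frac1{p(t|U)}\Big].
\end{equation}
Since $x\log x\ge-1$, the $t$th term of the first sum is at least $-2^{-C^*t}$, which is summable. The terms of the second sum are nonnegative. Along $U^{(j)}$, the left side of (\ref{eqn_deficit}) tends to zero. By Fatou's lemma, it is at most zero at $U$, so $U$ attains $C^*$.

\end{document}
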